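# Minimax Search in Convex Programming with Constraints Evaluated One at a Time

Claude

*Autonomous unpublished manuscript*

The minimax number of experiments is determined, up to constant factors, for a convex program in $d$ variables whose $T$ constraints are evaluated separately, when the accuracy is high and the constraints are many. The functions are 1-Lipschitz, the domain is the unit ball, and an experiment gives the value and a subgradient of one function at one point. Let $\varepsilon$ be the accuracy and $L=\ln(4/\varepsilon)$. Suppose that $d$ is large, that $d^{2+\gamma}\le L\le 2^{\sqrt d}$ for a fixed $\gamma>0$, and that $T\ge d^2L^6$. Then order $d^2$ experiments per constraint are necessary and sufficient for a deterministic strategy. The lower bound persists if projections onto the individual constraint sets are allowed. As $T\to\infty$, a randomized strategy needs at most $d+2$ experiments per constraint, so that determinism costs a factor of order at least $d$. Only experiments are counted, not the computation between them.

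## 1. Introduction

In many programming problems each constraint is checked by a separate measurement or calculation, and these checks are the main expense. Since few of the constraints are binding at the solution, one hopes to avoid checking all of them at every trial point. The question is how often a constraint must be checked, on average, before a solution can be guaranteed.

Beamer and Wilde [3, Appendix] posed this question for locating the boundary of $T$ constraints on a line segment. They solved it for a restricted class of search rules by relating it to search with time delay. If the rules are unrestricted, the problem on a segment is that of finding the least of $T$ numbers by testing one at a time, for which [8] gives the order $T+L$.

In $d$ variables the center of gravity method uses $O(dLT)$ experiments [11]. If the functions involve few variables each, [7] improves this for the related problem of minimizing a sum. If randomization is permitted, Clarkson's method [6] checks each constraint $O(d)$ times when $T$ is large. Its deterministic version in [5] uses additional structure of the constraints and has an overhead exponential in $d$. The lower bounds for sums [13] and maxima [4] of convex functions allow the dimension to grow with the other parameters. To our knowledge, no earlier lower bound exceeds order $d$ experiments per constraint as $T\to\infty$ with $d$ and $\varepsilon$ fixed.

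It is shown below that the deterministic answer has order $d^2$ per constraint, for large $d$, $d^{2+\gamma}\le L\le2^{\sqrt d}$ and $T\ge d^2L^6$. Within this range the order does not depend on the accuracy. The lower bound applies to every deterministic method based on evaluations of, or projections onto, individual constraints. In particular, Clarkson's bound cannot be retained by any derandomization in this model.

Three known ideas are used. Altering the functions that a strategy has just neglected is a device of [13]. Keeping a small set of constraints that are always checked is due to [6]. Random projection as a means of simplifying sets defined with a margin appears in [2].

## 2. Definitions

Let $B$ be the Euclidean unit ball in $\mathbb R^d$. Let $c_0,c_1,\dots,c_T$ be convex 1-Lipschitz functions on $\mathbb R^d$. The program is

$$c^*=\min\{c_0(x):x\in B,\ c_i(x)\le0,\ i=1,\dots,T\},$$

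and its constraints are assumed to be consistent.

For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a point $x\in B$ with $c_0(x)\le c^*+\varepsilon$ and $c_i(x)\le\varepsilon$ for $i\ge1$. Put $L=\ln(4/\varepsilon)$.

An *experiment* specifies an index $i$ and a point $x$. Its result is $c_i(x)$ and a subgradient of $c_i$ at $x$. A *block* is a set of constraints to be evaluated at a common point.

A *strategy* chooses each experiment deterministically from the previous results, and finally names a point. It is *feasible* if this point is an $\varepsilon$-solution for every program and every admissible sequence of results. Let $Q(d,T,\varepsilon)$ be the least worst-case number of experiments of a feasible strategy.

The maximum of several constraints is again a convex 1-Lipschitz constraint. Dividing the constraints into groups therefore gives

$$Q(d,T,\varepsilon)\le\lceil T/T_0\rceil\,Q(d,T_0,\varepsilon),\qquad T_0\le T.\tag{2.1}$$

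The *slope* of an affine function is the length of its gradient. Constants implied by $O(\cdot)$ are absolute.

Besides the theorems of Helly, Radon and Farkas, and standard tail bounds, three facts will be needed.

**(F1)** [10] A halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume.

**(F2)** [12, 9] If $k\ge v$, then $k$ polynomials of degree at most $D$ in $v$ real variables have at most $(8\mathrm eDk/v)^v$ sign vectors in $\{-,0,+\}^k$.

**(F3)** (Vapnik's inequality; see [1].) Suppose a family of sets induces at most $\Pi$ different subsets on any $2N$ points. If $\hat\mu$ is the empirical measure of $N$ independent draws from $\mu$, then

$$\Pr\left\{\mu(S)-\hat\mu(S)>\alpha\sqrt{\mu(S)}\text{ for some }S\text{ in the family}\right\}\le4\Pi\exp(-\alpha^2N/4).$$

## 3. The Search Strategy

**Theorem.** *There are absolute constants $C$ and $d_0$ such that the following hold for $d\ge d_0$.*

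*(a) Let $b\ge2$ and $E\ge1$ be integers with $(b+1)E\le d/2$. If $T\ge d^2$ and $L\ge Ed^{\,b/(b-1)}$, then*

$$Q(d,T,\varepsilon)\ge EdT/250.$$

*This remains true if $c_0=0$ and an experiment also returns the projection of $x$ onto $\{c_i\le0\}$.*

*(b) If $L\le2^{\sqrt d}$ and $T\ge d^2L^6$, then $Q(d,T,\varepsilon)\le Cd^2T$.*

*In particular, if $0<\gamma\le1$, $d\ge\max(d_0,8/\gamma)$, $d^{2+\gamma}\le L\le2^{\sqrt d}$ and $T\ge d^2L^6$, then*

$$\frac{\gamma}{4000}\,d^2T\le Q(d,T,\varepsilon)\le Cd^2T.\tag{3.1}$$

To deduce (3.1), take $b=1+\lceil1/\gamma\rceil$ and $E=\lfloor d/(2b+2)\rfloor\ge\gamma d/16$.

Three lemmas prepare for part (b). The first shows that each of a long sequence of blocks can be satisfied for about the cost of evaluating it once.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0dL^3$. In periods $t=1,\dots,n$, let blocks $J_t$ of size at most $\mu$ be presented, each possibly depending on the earlier points. With $O(n(\mu+1))$ experiments one can supply points $y_t\in B$ such that $c_i(y_t)\le\varepsilon$ for $i\in J_t$. At the end one can name at least $3n/4$ periods, called certified, in which $c_0(y_t)\le c^*+\varepsilon$.*

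*Proof.* Put $M=\lceil3dL\rceil$, $h=\lceil\log_2(1+4/\varepsilon)\rceil$ and $k=M(h+1)$. Choose $C_0$ so that $n\ge4k(h+1)$. Evaluate $c_0(0)$ and define

$$z_v=c_0(0)-1+(v-1)\varepsilon/2,\qquad v=0,\dots,2^h.$$

Then $z_0<c^*\le z_{2^h}$.

A *trial at level $v$* begins with the body $B$. At the centroid $y$ of the current body, evaluate $c_0-z_v$ and the constraints of the current block. If all values are at most $\varepsilon/2$, supply $y$ and pass to the next period. Otherwise cut the body by $\langle g,x-y\rangle\le0$, where $g$ is the subgradient of an offending function. The trial *succeeds* on supplying $k$ points. It *fails* on making $M$ cuts, or on finding $g=0$.

Suppose $c^*\le z_v$, and let $x^*$ be an optimal point. All the functions evaluated are at most $\varepsilon/2$ on $x^*+(\varepsilon/4)(B-x^*)$. Hence $g\ne0$, and this set survives every cut. Its relative volume is $\exp(-dL)>(1-1/\mathrm e)^M$. By (F1), a failure therefore proves $c^*>z_v$.

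Let $\lambda$ be the highest level that has failed, initially $0$. Let $u$ be the lowest level above $\lambda$ that has succeeded, or $2^h$ if there is none. If $u=\lambda+1$, the next trial is at level $u$. Otherwise it is at the unique integer in $(\lambda,u)$ divisible by the highest power of 2. Stop when $n$ points have been supplied.

There are at most $n/k$ successes. The value $u$ changes only at a success or at the failure of a previously successful level, hence at most $2n/k$ times. While $u$ is unchanged, successive failed levels below $u$ have strictly decreasing 2-adic valuations, so there are at most $h+1$ failures, counting one at $u$. Thus there are at most $5(h+1)n/k$ trials and at most $5n$ cuts. Each cut and each supplied point costs at most $\mu+1$ experiments.

Certify the points supplied at levels at most $\lambda+1$, using the final value of $\lambda$. They satisfy $c_0\le z_\lambda+\varepsilon<c^*+\varepsilon$.

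A level above $\lambda+1$ has succeeded at most once. If $v<v'$ are two such successful levels, then $v'$ was chosen first, from an interval containing $v$, and so has the larger valuation. There are thus at most $h$ such levels. Allowing for the last, unfinished trial, at most $(h+1)k\le n/4$ periods are uncertified. ∎

In the next two lemmas, assume that $d$ is large, $L\le2^{\sqrt d}$ and $T=\lceil d^2L^6\rceil$. Then $\ln(T+1)\le6\sqrt d$.

Let $R$ be the least integer with $2^R\ge4(d+1)$. Let $n=2^Rn_0$ be the least multiple of $2^R$ that is at least $C_0dL^3$. Let $W\ge8$ be a constant, to be fixed later, and put $p=Wd/n_0$.

For $r=0,\dots,R$, divide the periods into consecutive *windows of order $r$*, each of length $2^rn_0$. The *weight* of such a window $U$ is $w=W2^r$, so that $p|U|=wd$.

An *arrangement* places a number of tokens on each pair $(i,t)$ with $1\le i\le T$ and $1\le t\le n$. A token will require constraint $i$ to belong to block $J_t$. Write $\nu(S)$ for the number of tokens on a set $S$ of pairs.

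Given points $y_t$, a *pattern* on a window $U$ of weight $w$ is a set

$$S=\{(i,t)\in I\times U:\ \langle\phi_i,g(y_t)\rangle>|g(y_t)|\},\tag{3.2}$$

together with its index set $I$. Here $\phi_i\in\mathbb R^m$, and $g:\mathbb R^d\to\mathbb R^m$ is affine. Two kinds are admitted:

- *single* patterns, with $|I|=1$ and $m=1$;
- *joint* patterns, with $|I|\le\min(w,d+1)$ and $m=\lceil512\sqrt w\ln w\rceil$.

A pattern is *deficient* if

$$p|S|\ge C_1md\ln w\qquad\text{and}\qquad\nu(S)\le p|S|/2.\tag{3.3}$$

**Lemma 2.** *For a suitable absolute constant $C_1\ge2$, independent of $W$, there is an arrangement such that:*

*(i) each period has at most $2pT$ tokens;*

*(ii) each constraint has at most $2wd$ tokens in each window of weight $w$;*

*(iii) whatever the points $y_1,\dots,y_n$, no window carries $n$ deficient patterns of the same kind with pairwise disjoint index sets.*

The proof is given in Section 5. Fix such an arrangement.

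**Lemma 3.** *Let $U$ be a window of weight $w$, and let $|I|\le\min(w,d+1)$. Suppose that no deficient pattern on $U$ has its index set contained in $I$. Let $a=(a_i)_{i\in I}$ be affine functions with $a_i(y_t)\le0$ whenever $(i,t)\in I\times U$ has a token. Then*

$$\sum_{t\in U}\min\left(1,\ \frac{2\sum_{i\in I}a_i(y_t)^+}{|a(y_t)|}\right)\le C_2w^{-1/5}|U|,$$

*where $x^+=\max(x,0)$, $0/0=0$, and $C_2$ is absolute and independent of $W$.*

*Proof.* The choice $g=a_i$, $\phi_i=2$ gives a single pattern with no tokens. It is not deficient, so

$$p\,\#\{t\in U:a_i(y_t)>0\}<C_1d\ln w.\tag{3.4}$$

Put $\rho=w^{-1/4}$, and let $G$ be the set of $t\in U$ for which $a_i(y_t)>\rho|a(y_t)|$ for some $i$. With $m$ as for joint patterns, we claim that

$$p|G|<2C_1md\ln w.\tag{3.5}$$

Let $\Phi$ be an $m\times|I|$ matrix with independent normal entries of mean zero and variance $1/m$. Form the joint pattern $S$ with $g=\Phi a$ and $\phi_i=(2/\rho)\Phi e_i$, where $e_i$ is a coordinate vector. The chi-square tail bound states that

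$$\Pr\left\{\big||\Phi u|^2-|u|^2\big|>\alpha|u|^2\right\}\le2\exp(-\alpha^2m/8),\qquad0<\alpha<1.$$

Fix $(i,t)$ with $a(y_t)\ne0$ and put $u=a(y_t)/|a(y_t)|$. Apply the bound to $u$ and $u\pm e_i$, with $\alpha=\rho/4$. Except with probability at most $6w^{-4}\le w^{-3}$,

$$|\langle\Phi e_i,\Phi u\rangle-u_i|\le\rho/4,\qquad\tfrac12\le|\Phi u|\le\tfrac32.$$

In that event $(i,t)\in S$ if $u_i>\rho$, and $(i,t)\notin S$ if $u_i\le0$. Pairs with $a(y_t)=0$ never belong to $S$.

By (ii), the set $I\times U$ has at most $2w^2d$ tokens, so $\nu(S)$ has expectation at most $2d/w$. The expected number of periods of $G$ not represented in $S$ is at most $w^{-3}|G|$. By Markov's inequality, some $\Phi$ gives both $\nu(S)\le d$ and $|S|\ge|G|/2$. If (3.5) were false, this pattern would be deficient. The claim follows.

A period in $G$ contributes at most 1 to the sum in the lemma. Any other period contributes at most $2\rho\,\#\{i:a_i(y_t)>0\}$. By (3.4), (3.5) and $p|U|=wd$, the sum is at most

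$$2C_1(m/w+\rho)(\ln w)|U|=O(w^{-1/5}|U|).\qquad∎$$

*Proof of the Theorem.* The first part constructs a program that defeats any strategy using too few experiments. The second gives a strategy attaining the upper bound.

### (a) Optimality

Put

$$\kappa=\lfloor d/100\rfloor,\qquad k=\lceil4d^{1/(b-1)}\rceil,\qquad s=k\kappa.$$

Divide the experiments into $E$ *stages*, each made up of $s$ *phases* of $\lfloor T/k\rfloor$ experiments. A stage contains between $\kappa T/2$ and $\kappa T$ experiments, so the total is at least $EdT/250$. A strategy that stops earlier is given extra experiments, whose results it ignores. We work in the ball of radius $\sqrt{E+1}$ and rescale at the end.

**The results of the experiments.** Write $x=(x^1,\dots,x^E,\bar x)$, where $x^e\in\mathbb R^2$ and $\bar x\in\mathbb R^{d-2E}$. Let $D$ be the unit disc. During stage $e$ the adversary keeps a region

$$P=\{\omega_1\}\times\dots\times\{\omega_{e-1}\}\times D^{E-e+1}\times\Omega.$$

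Here the $\omega_f$ are unit vectors, and $\Omega$ is a ball in an affine subspace $A_e$ of $\mathbb R^{d-2E}$. Initially $\Omega$ is the whole unit ball. The region $P$ will only shrink.

Each constraint has a set $Y_i$ of *recorded points*, initially empty. Experiments are answered according to

$$F_i=\operatorname{conv}(Y_i\cup P),\qquad c_i(x)=\operatorname{dist}(x,F_i),$$

with subgradient zero when $x\in F_i$. The projection of $x$ onto $F_i$ is a convex combination of points of $Y_i$ and one point of $P$. That one point is added to $Y_i$.

The sets $F_i$ therefore only shrink, and each retains every projection reported for it. Hence all results are correct for the final sets $F_i$. These sets contain the final $P$, so the program is consistent.

**The end of a phase.** Let $r$ be the radius of $\Omega$. Replace $\Omega$ by a ball in $A_e$ of radius $r/16$, whose center lies within $r/2$ of the old center and is chosen as follows.

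Consider an ordered pair of constraints, each with at most $8\kappa$ experiments so far in this stage. Let $V$ be the affine hull of the components $\bar y$ of the points recorded for either of them in this stage. Call the pair *obstructed* if the new center has distance less than $r/8$ from $V$.

We shall have $j=\dim A_e\ge d/2$ throughout. Thus $V$, if nonempty, has codimension $j'\ge j/2$ in $A_e$. A product of two unit balls lies in a ball of radius $\sqrt2$. Comparing volumes, a uniformly random center obstructs the pair with probability at most

$$2^{j/2}4^{-j'}\le2^{-d/4}.$$

Choose a center that obstructs at most $2^{-d/4}T^2$ pairs. The radius of $\Omega$ at the start of stage $e$ is $R_e=16^{-s(e-1)}$.

**The end of a stage.** For a unit vector $\omega_e$, put

$$\lambda_e(x)=1-\langle\omega_e,x^e\rangle.$$

For a recorded point $y$ and a uniformly random $\omega_e$, the probability that $\lambda_e(y)<d^{-4}$ is at most $d^{-2}$. If $e<E$, choose $\omega_e$ so that this occurs for at most $\kappa T/d^2$ of the points recorded in stage $e$. Call the constraints owning these points *spoiled* from then on. If $e=E$, wait for the strategy's answer $x$, and choose $\omega_E$ so that $\lambda_E(x)\ge1$.

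Call a constraint *eligible* if it was not spoiled in an earlier stage and received at most $8\kappa$ experiments in stage $e$. At least $T/2$ constraints are eligible. Draw $i_1,\dots,i_b$ independently and uniformly from them.

The probability that some phase of the stage contains experiments on all of them is at most

$$s(2/k)^b=2\kappa(2/k)^{b-1}\le1/50.$$

The probability that some pair $(i_l,i_{l'})$ was obstructed during the stage is at most $4b^2s2^{-d/4}$, which is less than $1/2$ for large $d$. Fix a tuple for which neither event occurs. Repetitions in the tuple do no harm.

We now construct affine functions $a_1,\dots,a_b$ of $\bar x$ with the following properties:

1. Their sum is identically zero.
2. Each $a_l$ is at most $-1$ at the points recorded for $i_l$ in stage $e$.
3. All vanish at the center of the last ball $\Omega$.
4. Each has slope at most $\sigma=b\,7^{s+1}/R_{e+1}$.

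Start from zero and go through the phases in order. For the ball $\Omega$ of the phase, with radius $r$, put

$$\|a\|=\max\Big(\sup_\Omega|a|,\ r\cdot\operatorname{slope}(a)\Big).$$

This quantity does not increase when the ball shrinks.

Choose $l_0$ so that $i_{l_0}$ received no experiment in the phase. For each $l\ne l_0$, the center of $\Omega$ has distance at least $2r$ from the affine hull of the components $\bar y$ recorded for $i_l$ and $i_{l_0}$ in earlier phases of the stage. Hence there is an affine function $h_l$ that vanishes at those points, equals 2 at the center, and has slope at most $1/r$. If there are no such points, take $h_l=2$. In either case $1\le h_l\le3$ on $\Omega$.

For each $l\ne l_0$, subtract $(\|a_l\|+1)h_l$ from $a_l$ and add it to $a_{l_0}$. The sum stays zero, and no function changes at its own earlier points. Also $a_l\le-1$ on $\Omega$ for $l\ne l_0$, which gives property 2 for this phase. The quantity $\sum_l(\|a_l\|+1)$ is multiplied by at most 7.

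For the ball chosen after the last phase, make one more such transfer, with $l_0=1$ and with half the value of $a_l$ at the center as the coefficient of $h_l$. This gives properties 3 and 4.

Let $A_{e+1}$ be the subset of $A_e$ on which all the $a_l$ vanish. Replace $\Omega$ by $\Omega\cap A_{e+1}$ and the $e$-th disc by $\{\omega_e\}$. The dimension of $A_e$ drops by at most $b-1$ per stage. It therefore stays at least $d-(b+1)E\ge d/2$, as was required.

**The error of the answer.** Let $\delta=\max_i\operatorname{dist}(x,F_i)$ for the final sets. Express the point of $F_i$ nearest to $x$ as a convex combination of recorded points and a point of the final $P$. Let $\theta_{i,f}$ be the total coefficient of the points recorded in stage $f$.

The function $\lambda_f$ has slope 1 and lies in $[0,2]$ on every $F_i$. It vanishes at points recorded after stage $f$ and on the final $P$. In particular $\lambda_f(x)+\delta\ge0$. Define

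$$\eta_e=\delta+d^4\sum_{f\le e}R_f\big(\lambda_f(x)+\delta\big),\qquad\eta_0=\delta.$$

A member $i$ of the tuple of stage $e$ was not spoiled earlier. Thus $\theta_{i,f}\le d^4(\lambda_f(x)+\delta)$ for $f<e$, and

$$\delta+\sum_{f<e}R_f\theta_{i,f}\le\eta_{e-1}.\tag{3.6}$$

The functions $a_l$ of stage $e$ vanish at points recorded later and on the final $P$. At a point from stage $f<e$ their absolute values are at most $2\sigma R_f$, since they have a zero in the first ball of that stage. Consequently

$$0=\sum_la_l(\bar x)\le\sum_l\Big(\sigma\delta-\theta_{i_l,e}+2\sigma\sum_{f<e}R_f\theta_{i_l,f}\Big).$$

By (3.6), $\theta_{i_1,e}\le2b\sigma\eta_{e-1}$. We also have

$$\lambda_e(x)+\delta\le2\delta+2\sum_{f\le e}\theta_{i_1,f}.$$

Multiply this by $R_e$, and use (3.6) together with $R_e\le R_f\le1$. Since $\sigma R_e=7b\cdot112^s$, it follows that

$$\eta_e\le\big[1+d^4(2+28b^2\,112^s)\big]\eta_{e-1}\le2^{8s}\eta_{e-1}$$

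for large $d$.

Now $\lambda_E(x)\ge1$ gives $\eta_E\ge R_E\ge2^{-4sE}$, so $\delta\ge2^{-12sE}$. After rescaling to the unit ball, some constraint is violated by at least $2^{-13sE}$. Since $s\le d^{\,b/(b-1)}/20$ and $L\ge Ed^{\,b/(b-1)}$, this exceeds $\varepsilon$. The strategy is not feasible, which proves (a).

### (b) Feasibility

By (2.1) we may take $T=\lceil d^2L^6\rceil$. Use the arrangement of Lemma 2. Initially no constraint is *marked*. The rules of the strategy are these.

1. The block $J_t$ consists of the marked constraints and those having a token in period $t$. Obtain $y_t$ by Lemma 1.
2. When a window ends, look for a deficient pattern on it whose indices are all unmarked, and mark them. Repeat until there is none.
3. After period $n$, let $H_i=\operatorname{conv}\{y_t:i\in J_t\}$ for $i\ge1$, and let $H_0$ be the convex hull of the certified points. Name a point of $H_0\cap H_1\cap\dots\cap H_T$.

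There are $O(d)$ windows, and a pattern has at most $d+1$ indices. By (iii), only $O(d^2n)$ constraints are ever marked. By (i) and Lemma 1, the number of experiments is

$$O(npT+d^2n^2)=O(Wd^2T),$$

because $np=Wd2^R$ and $n^2=O(T)$.

By convexity, any point allowed by rule 3 is an $\varepsilon$-solution. It remains to show that there is one.

Suppose not. By Helly's theorem, some set $\mathcal B\subseteq\{0,\dots,T\}$ of at most $d+1$ indices has $\bigcap_{i\in\mathcal B}H_i=\varnothing$. Farkas' lemma, applied to inequalities defining these polytopes, gives affine functions with

$$a_i\le0\text{ on }H_i,\qquad\sum_{i\in\mathcal B}a_i\equiv1.$$

Define the *share* of index $i$ in period $t$ by

$$\pi_i(t)=\frac{a_i(y_t)^+}{\sum_{j\in\mathcal B}a_j(y_t)^+}.$$

The sum of all shares over all periods is $n$. We shall bound this sum by $3n/4$.

The index 0, if present, has a positive share only in uncertified periods. It contributes at most $n/4$.

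For the other indices, let $\tau_i$ be the period at whose end $i$ is marked, or $\infty$ if it is never marked. A positive share $\pi_i(t)$ implies $i\notin J_t$, and hence $t\le\tau_i$.

Call a window of order $r$ *rich* if it contains $\tau_i$ for at least $2^r$ indices $i\in\mathcal B\setminus\{0\}$. The maximal rich windows are disjoint, so their total length is at most $(d+1)n_0\le n/4$. The periods lying in rich windows thus contribute at most $n/4$.

Now let $t$ lie in no rich window, and let $\pi_i(t)>0$ with $i\ne0$. The window of order 0 containing $t$ does not contain $\tau_i$. Charge this share to the largest window $U$ that contains $t$ but not $\tau_i$.

Fix a window $U$ of order $r$ and weight $w$ that receives a charge, and let $I$ be the set of indices charged to it. If $r<R$, all the corresponding $\tau_i$ lie in the window of order $r+1$ containing $U$. That window is not rich, so $|I|<2^{r+1}$. If $r=R$, then $|I|\le d+1\le2^R$. In both cases $|I|\le\min(w,d+1)$.

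For $i\in I$, the time $\tau_i$ comes after the end of $U$. By rule 2, no deficient pattern on $U$ has its index set in $I$. Moreover $a_i(y_t)\le0$ whenever $(i,t)$ has a token, and

$$\sum_{j\in\mathcal B}a_j^+\ge\frac12\sum_{j\in\mathcal B}|a_j|\ge\frac12\Big(\sum_{j\in I}a_j^2\Big)^{1/2}.$$

Lemma 3 therefore bounds the charge to $U$ by $C_2w^{-1/5}|U|$. The charges to all windows total at most

$$C_2n\sum_{r\ge0}(W2^r)^{-1/5}.$$

Fix the absolute constant $W$ so that this is at most $n/4$. The shares then sum to at most $3n/4$, a contradiction. Rule 3 can always be carried out, and the theorem is proved. ∎

## 4. Example

The two factors of $d$ in the lower bound can be seen in a small case. Take three constraints and three phases, and suppose that phase $j$ records a point $y_j$ for the two constraints other than $j$.

If the three points are collinear, the middle one lies in all three convex hulls. It is then known to satisfy all three constraints, although it was checked against only two.

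If the points form a triangle, let $\beta_1,\beta_2,\beta_3$ be its barycentric coordinates and put

$$a_i=3\beta_i-1.$$

These functions sum to zero, and $a_i=-1$ at both points recorded for constraint $i$. The hulls are the three sides of the triangle and have no common point.

The adversary of Section 3 maintains such functions by moving each new ball away from the affine hulls of earlier points. There is room to do so until a typical constraint has been checked order $d$ times. This is the first factor.

The adversary then passes to a face of the product of discs that contains no earlier point of most constraints. The chosen tuple forces every common point onto this face, so the earlier experiments on most constraints become useless. Each such restart costs at most $b+1$ dimensions. For fixed $b$ there can be order $d$ restarts, which is the second factor.

## 5. Arrangement of Experiments

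*Proof of Lemma 2.* Place an independent Poisson number of tokens, of mean $p$, on each pair $(i,t)$.

A Poisson variable of mean $\lambda$ exceeds $2\lambda$ with probability at most $\exp(-\lambda/3)$. For large $d$ we have $pT\ge n$, and always $wd\ge8d$. Since $T\le\exp(6\sqrt d)$ and there are $O(d)$ windows, (i) and (ii) hold with probability tending to 1 as $d\to\infty$.

For (iii), fix a window $U$ of weight $w$ and a kind of pattern. There are at most $\exp(md)$ choices of an index set. For single patterns this follows from $\ln T\le d$. For joint patterns it follows from

$$\min(w,d+1)\ln(T+1)\le6\sqrt{wd(d+1)}\le md.$$

Fix disjoint index sets $I_1,\dots,I_n$, and put

$$X=(I_1\cup\dots\cup I_n)\times U,\qquad\Theta=C_1nmd\ln w.$$

If deficient patterns with these index sets exist, their union $S$ satisfies

$$p|S|\ge\Theta,\qquad\nu(S)\le p|S|/2.\tag{5.1}$$

We may thus assume $p|X|\ge\Theta$. Also $p|X|\le nw^2d$.

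Except with probability $2\exp(-\Theta/300)$, the number $N$ of tokens in $X$ lies between $0.9p|X|$ and $1.1p|X|$. Given $N$, the tokens are independent and uniform on $X$.

Consider all unions of patterns with these index sets, as the maps $g$, the vectors $\phi_i$ *and the points $y_t$* vary. They are described by at most $v=5nmd$ real parameters. By (3.2), membership of a given pair is determined by the signs of two polynomials of degree at most 6. For $2N$ pairs there are at most $w^2v$ polynomials. By (F2), the unions induce at most

$$\Pi=(48\mathrm ew^2)^v$$

subsets on any $2N$ pairs.

With $\mu$ uniform on $X$, condition (5.1) gives $\hat\mu(S)\le\frac59\mu(S)$ and $\mu(S)\ge\Theta/(p|X|)$. Apply (F3) with $\alpha=\frac25\sqrt{\Theta/(p|X|)}$. Including the exceptional values of $N$, the probability that some union satisfies (5.1) is at most $6\Pi\exp(-\Theta/300)$.

Summing over the choices of index sets gives

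$$6\exp(nmd)\,(48\mathrm ew^2)^{5nmd}\exp\big(-C_1nmd\ln w/300\big).$$

For a sufficiently large absolute $C_1$, this is at most $\exp(-n)$ for every $w\ge8$. There are $O(d)$ windows and two kinds of pattern, so (i)–(iii) hold together with positive probability. ∎

The arrangement depends only on $d$ and $\varepsilon$. Property (iii) holds for all sequences of points, including those chosen with knowledge of the arrangement. The strategy is therefore deterministic once an arrangement is fixed.

## 6. Asymptotic Results

By (2.1), the limit

$$q(d,\varepsilon)=\lim_{T\to\infty}\frac{Q(d,T,\varepsilon)}{T}=\inf_T\frac{Q(d,T,\varepsilon)}{T}$$

exists. It is the minimax number of experiments per constraint in a very large program. For fixed $\gamma>0$ and large $d$, the theorem shows that $q$ has order $d^2$ throughout the range $d^{2+\gamma}\le L\le2^{\sqrt d}$.

Part (a) also applies at lower accuracy. Take

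$$b=1+\lceil\log_2d\rceil,\qquad E=\left\lfloor\min\left(\frac L{2d},\frac d{2b+2}\right)\right\rfloor.$$

Since $d^{\,b/(b-1)}\le2d$, there is an absolute $c>0$ such that, for large $d$,

$$q(d,\varepsilon)\ge c\min\left(L,\frac{d^2}{\ln d}\right)\qquad\text{whenever }L\ge2d.$$

For randomized strategies, the Appendix gives at most $d+2$ experiments per constraint in the limit, at every accuracy. When $L\ge d^{2+\gamma}$, the deterministic cost per constraint is therefore larger by a factor of order at least $d$.

## 7. Summary

For large $d$, $d^{2+\gamma}\le L\le2^{\sqrt d}$ and $T\ge d^2L^6$, a convex program with separately evaluated constraints requires order $d^2T$ experiments of a deterministic strategy, and this many suffice. Neither a zero objective nor projections onto the constraint sets lower the order.

The exact order outside this range is not determined here. The arrangement of experiments is obtained by an existence argument, and no efficient implementation of the marking rule is claimed.

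## Appendix

The following is Clarkson's sampling method [6], adapted to approximate solutions. It is included so that the comparison in Section 6 is made within one model.

Choose a set $\mathcal G\subset B$ of at most $(6/\varepsilon)^d$ points such that every point of $B$ is within $\varepsilon/2$ of one of them. Say that $z$ *violates* constraint $i$ if $c_i(z)>\varepsilon$. Draw

$$r=\left\lceil\sqrt{T\ln(10|\mathcal G|)}\right\rceil=O(\sqrt{dLT})$$

constraints independently and uniformly. With probability at least $1-|\mathcal G|\exp(-r^2/T)\ge9/10$, every point of $\mathcal G$ that violates more than $r$ constraints violates one of those drawn.

Take the sample as a working set, and perform the following steps $d+2$ times.

1. Solve the program restricted to the working set to accuracy $\varepsilon/2$. The center of gravity method does this with $O(dL)$ experiments on each function involved [11].
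2. Round the answer to $\mathcal G$ and evaluate all $T$ constraints there.
3. Add the violated constraints to the working set. If there are more than $r$ of them, give up.

With probability at least $9/10$ the method does not give up. It then produces $d+2$ points with $c_0\le c^*+\varepsilon$, and each constraint is violated by at most one of them.

By Radon's theorem, these points can be divided into two groups whose convex hulls meet. Each constraint is at most $\varepsilon$ throughout at least one group, so a common point of the two hulls is an $\varepsilon$-solution. The number of experiments is at most

$$(d+2)T+O\big(d^{7/2}L^{3/2}\sqrt T\big).$$
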